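# Topology-aware Ranking from a Constant Number of Comparisons per Item

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies score estimation from pairwise comparisons when each item meets only nearby items, a bounded number of times. Consider the $d$-dimensional grid of side $m$, where pairs within distance $r$ are compared $k$ times. In the Bradley–Terry–Luce (BTL) model with $d\ge3$, we prove that the minimax squared error is $\Theta(1/(kr^d))$ for every $k\ge1$ and every $m\ge\max\{2,r\}$. A linear number of comparisons therefore suffices for any fixed accuracy, although the spectral gap vanishes. The result follows from a stability bound, valid on every graph, in terms of the overlap of two random routes. The Thurstone model behaves differently: on the nearest-neighbor grid, every estimator has constant error until $k$ reaches a power of $\log m$. On these graphs, the effective-resistance rate is thus correct for one standard model and wrong for the other.

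## 1 Introduction

Pairwise comparisons are a standard way to learn the scores of players, products and models. Often they are local, so two distant items are related only through long chains of intermediaries. The topology of the comparison graph then determines how errors accumulate.

Shah et al. (2016) bound the error through the spectral gap. They conjecture that the true minimax rate, in both the BTL and Thurstone models, is the average effective resistance divided by the number $k$ of comparisons per edge. Grids of dimension at least three are a basic test case. Their gap vanishes but their resistances stay bounded, so the proved bound is $m^2/k$ and the conjectured one is $1/k$. Existing resistance bounds require the number of comparisons per item to grow with the graph (Hendrickx et al., 2019, 2020; Chen, 2023).

The obstacle is bias. No function of $k$ comparisons on one edge is an unbiased estimate of the score difference, and small biases can add up over a long chain. This leaves the following question.

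> **Question.** *Can a constant number of local comparisons per item determine the scores to a prescribed accuracy, however many items there are?*

We settle this question on nearest-neighbor grids of every dimension, for both models.

- **Stability and error bounds for BTL.** We measure how much the law of the win counts changes when one win is moved between two items. On any graph, this is controlled by the overlap of two independent routes between them (Theorem 1), and it controls the error of an explicit estimator (Lemma 3). For $d\ge3$ we obtain the minimax rate $1/(kr^d)$, in randomized polynomial time (Theorem 4).

- **Impossibility for Thurstone.** On every bounded-degree bipartite graph of large enough diameter, two priors with widely different scores generate exactly the same data distribution (Theorem 5). Constant $k$ therefore never suffices on grids.

Our use of stability parallels the analysis of decentralized SGD by Zhu et al. (2022). They bound error through the response of a whole network to one perturbed observation. The topology enters through a sum of squared gossip weights, which is the probability that two independent gossip steps coincide. Unlike an inverse spectral gap, this stays bounded on poorly connected graphs. Our bound for the win counts has a similar form, with whole routes in place of single steps. None of their theorems is used.

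The closest work on our question is by Chen (2023), who studies general graphs and one- and two-dimensional grids with locality. Our results differ in two ways: (1) they need no logarithmic growth in the number of comparisons per item; and (2) they show that in this regime the rate depends on the link function as well as the graph.

## 2 Related Work

Spectral bounds for ranking appear in Hajek et al. (2014), Shah et al. (2016) and Negahban et al. (2017). Hendrickx et al. (2019, 2020) identify effective resistance as the governing quantity for large $k$. Entrywise guarantees on general graphs are given by Li et al. (2022), Chen (2023), Han et al. (2026) and Yang and Ma (2026). Our regime is sparser. On a large grid with constant $k$, some item wins all its comparisons with high probability, so the unconstrained maximum likelihood estimator does not exist.

Random paths with exponential intersection tails were constructed by Benjamini et al. (1998). Our Lemma A.1 is a finite-box variant of the multiscale construction of Häggström and Mossel (1998). Second moments over such paths are used for detection by Arias-Castro et al. (2008), and for group synchronization by Abbe et al. (2018) and Garban and Spencer (2022). Synchronization multiplies unbiased edge measurements along paths. Comparisons provide no such measurements, and here the paths occur only in the analysis.

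Ratios of counting coefficients are classical estimators for power-series families (Roy and Mitra, 1957). Our lower bound is a network counterpart of Chamberlain's (2010) finding that the logistic link is special in binary panel data.

## 3 Preliminaries

**Comparison model.** Let $G=(V,E)$ be a connected simple graph on $n\ge2$ items, with unknown scores $w\in[-B,B]^V$. An edge $e=\{u,v\}$ carries $k_e\ge1$ comparisons, and $k_e=k$ unless stated otherwise. Independently across edges, the number of wins of $u$ over $v$ is
$$Y_{uv}\sim\mathrm{Bin}(k_e,p_{uv}),\qquad p_{uv}=F(w_u-w_v),\qquad Y_{vu}=k_e-Y_{uv}.$$
The BTL model has $F(t)=1/(1+e^{-t})$. The Thurstone model has $F=\Phi$, the standard normal distribution function. Unless stated otherwise, constants $c,C>0$ depend only on $B$ and $d$, and may change between occurrences.

**Risk.** For an estimator $\hat w$, put $\mathrm{err}_w(a,b)=\mathbb E_w(\hat w_a-\hat w_b-w_a+w_b)^2$, and define
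$$\mathfrak M_{\rm avg}=\inf_{\hat w}\sup_w\frac1{n^2}\sum_{a,b}\mathrm{err}_w(a,b),\qquad \mathfrak M_{\rm pair}=\inf_{\hat w}\sup_w\max_{a,b}\mathrm{err}_w(a,b).$$
The average loss equals $2/n$ times the squared $\ell_2$ error of the centered scores.

Let $R(a,b)$ be the effective resistance when each edge has unit resistance. Write $\bar R$ for its average over pairs and $R_{\max}$ for its maximum. In this notation, the rate conjectured by Shah et al. is $\mathfrak M_{\rm avg}\asymp\bar R/k$.

**Local topologies.** For $m\ge2$ and $1\le r\le m$, the graph $\mathrm{Grid}(d,m,r)$ has vertex set $[m]^d$ and joins distinct points at $\ell_1$ distance at most $r$. For $r=1$, it is classical that $R_{\max}$ has order $m$, $\log m$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively.

A *$(d,K)$-mesh* is a graph whose vertices are partitioned into nonempty cells indexed by $[M]^d$, for some $M\ge2$. Each cell induces a connected subgraph of diameter at most $K$, and neighboring cells are joined by at least one edge.

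**Count-ratio estimator.** Let $S_v=\sum_{u\sim v}Y_{vu}$ be the total number of wins of $v$. For $s\in\mathbb Z^V$, let $N(s)$ count the outcomes of all individual comparisons that have win vector $s$. With $\Delta=\mathbf e_a-\mathbf e_b$, we estimate $w_a-w_b$ by
$$\hat\delta_{ab}=\operatorname{clip}_{[-2B,2B]}\left(\log\frac{N(S)}{N(S+\Delta)}\right).$$
A zero denominator gives $\hat\delta_{ab}=2B$.

## 4 Topology-aware Error Bounds

We first define and bound a notion of stability. We then convert it into an error bound for BTL, and show that no such bound holds for Thurstone.

### 4.1 Stability of the Win Counts

**Definition 1 (Transfer Stability).** Let $P_w$ be the probability mass function of $S$. The transfer stability between $a$ and $b$ is
$$\epsilon_w(a,b)=\left\|\sqrt{P_w(\cdot+\mathbf e_a-\mathbf e_b)}-\sqrt{P_w}\right\|_{\ell_2(\mathbb Z^V)}.$$

We always have $\epsilon_w^2\le2$. Translations preserve the $\ell_2$ norm, so $\epsilon_w$ is symmetric and satisfies the triangle inequality.

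**Theorem 1.** *Consider the BTL model on any graph. Let $\gamma,\gamma'$ be independent draws from any distribution on simple paths from $b$ to $a$, and let $\gamma\cap\gamma'$ be their set of shared edges. Then*
$$\epsilon_w(a,b)^2\le4\left(\mathbb E\prod_{e\in\gamma\cap\gamma'}\Big(1+\frac{e^{2B}}{k_e}\Big)-1\right).$$

Only shared edges contribute, so long routes are harmless if they rarely meet. To first order in $1/k$, the bound is proportional to $\mathbb E|\gamma\cap\gamma'|/k$. By Thomson's principle, the least possible value of $\mathbb E|\gamma\cap\gamma'|$ is $R(a,b)$. At constant $k$ we need an exponential moment of the overlap, and three dimensions leave enough room to bound it.

**Corollary 2 (Stability on Local Topologies).** *Let $d\ge3$. For all $k\ge1$, all $w$ and all pairs $a,b$,*
$$\epsilon_w(a,b)^2\le\frac{C}{kr^d}\quad\text{on }\mathrm{Grid}(d,m,r),\qquad \epsilon_w(a,b)^2\le\frac{C(K+1)}{k}\quad\text{on a }(d,K)\text{-mesh}.$$
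*Both bounds persist when further comparisons are added to the design.*

Both results are proved in Appendix A.2.

### 4.2 Error Bounds for the BTL Model

**Lemma 3 (Estimation via Transfer Stability).** *In the BTL model on any graph,*
$$\mathbb E_w(\hat\delta_{ab}-w_a+w_b)^2\le\Big(\frac{4B}{1-e^{-2B}}\Big)^2\epsilon_w(a,b)^2.$$

The estimator does not depend on the routes, so it enjoys the bound of Theorem 1 for the best route distribution.

**Theorem 4 (Minimax Rate for BTL).** *On $\mathrm{Grid}(d,m,r)$ with $d\ge3$, for every $k\ge1$,*
$$\frac{c}{kr^d}\le\mathfrak M_{\rm avg}\le\mathfrak M_{\rm pair}\le\frac{C}{kr^d}.$$
*On a $(d,K)$-mesh with $d\ge3$, we have $\mathfrak M_{\rm pair}\le C(K+1)/k$. Both upper bounds are attained by a randomized algorithm running in time polynomial in $n$ and $k$.*

See Appendix A.3 for the proofs.

**Comparison with existing results.** For $r=1$, the bound of Shah et al. (2016) on $\mathfrak M_{\rm avg}$ has order $m^2/k$. Theorem 4 removes the factor $m^2$. It attains the resistance rate without the growing sample sizes required by Hendrickx et al. (2019, 2020) and Chen (2023). It also covers a single comparison per edge, where a large enough constant radius gives any prescribed accuracy.

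### 4.3 A Lower Bound for the Thurstone Model

**Theorem 5 (Impossibility for Thurstone).** *For every $B$ and $D$ there is $C=C(B,D)$ with the following property. If $G$ is bipartite, has maximum degree at most $D$, and has diameter at least $\exp((k+1)^C)$, then in the Thurstone model*
$$\mathfrak M_{\rm pair}\ge\min\{1,B/2\}^2.$$
*On $\mathrm{Grid}(d,m,1)$ with $m\ge\exp((k+1)^{C(B,2d)})$, we also have $\mathfrak M_{\rm avg}\ge c$.*

Neither lower bound decreases with $k$. The first applies even to bipartite expanders. The proof is in Appendix A.4.

**Remark 1.** The two models differ for an algebraic reason. Two translates of the logistic function satisfy a polynomial identity, since their odds are proportional. Suitable translates of $\Phi$ satisfy no identity of degree at most $k$ in each variable (Lemma A.2). Randomizing one item's score can then conceal any sufficiently small change in its neighbors' scores. Over a long distance, the concealed changes add up to a constant.

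### 4.4 Practical Implications

**Topology and comparison budget.** To complete the picture, we record what standard methods give. The lower bound is a two-point argument, and the upper bound uses bias removal by polynomial approximation, as in Wu and Yang (2016). See Appendix A.5.

**Proposition 6.** *In both models and on every graph, $\mathfrak M_{\rm pair}\ge c\min\{1,R_{\max}/k\}$. If $k\ge C\log n$, then $\mathfrak M_{\rm pair}\le CR_{\max}/k$.*

Together with Theorems 4 and 5, this gives Table 1.

**Table 1.** Comparisons per edge needed on $\mathrm{Grid}(d,m,1)$ to bring $\mathfrak M_{\rm pair}$ below a small fixed constant.

| Dimension | BTL | Thurstone |
|---|---|---|
| $d=1$ | $\Theta(m)$ | $\Theta(m)$ |
| $d=2$ | $\Theta(\log m)$ | $\Theta(\log m)$ |
| $d\ge3$ | $\Theta(1)$ | between $\Omega((\log m)^c)$ and $O(\log m)$ |

**The cost of locality.** Each item of $\mathrm{Grid}(d,m,r)$ takes part in $\Theta(kr^d)$ comparisons. The lower bound in Theorem 4 uses only this count. Under BTL with $d\ge3$, local designs are therefore within a constant factor of the best fixed design with the same budget per item.

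## 5 Future Works

**Other topologies and sharper thresholds.** We do not know whether bounded $R_{\max}$ alone implies that constant $k$ suffices for BTL. We also do not determine the exponent of $\log m$ needed by the Thurstone model for $d\ge3$. Finally, our algorithm approximates permanents, and a faster one would be useful.

## 6 Conclusion

We bounded the error of BTL estimation through the stability of the win counts under the transfer of one win. The topology enters only through the overlap of two random routes. On nearest-neighbor grids, a constant number of comparisons per item suffices for BTL exactly when $d\ge3$, and it never suffices for Thurstone.

## References

- Abbe, Massoulié, Montanari, Sly and Srivastava (2018). Group synchronization on grids. *Math. Stat. Learn.*
- Arias-Castro, Candès, Helgason and Zeitouni (2008). Searching for a trail of evidence in a maze. *Ann. Statist.*
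- Benjamini, Pemantle and Peres (1998). Unpredictable paths and percolation. *Ann. Probab.*
- Chamberlain (2010). Binary response models for panel data: identification and information. *Econometrica.*
- Chen (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.
- Garban and Spencer (2022). Continuous symmetry breaking along the Nishimori line. *J. Math. Phys.*
- Häggström and Mossel (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*
- Hajek, Oh and Xu (2014). Minimax-optimal inference from partial rankings. *NeurIPS.*
- Han, Luo and Xu (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
- Hendrickx, Olshevsky and Saligrama (2019). Graph resistance and learning from pairwise comparisons. *ICML.*
- Hendrickx, Olshevsky and Saligrama (2020). Minimax rate for learning from pairwise comparisons in the BTL model. *ICML.*
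- Jerrum, Sinclair and Vigoda (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM.*
- Li, Shrotriya and Rinaldo (2022). $\ell_\infty$-bounds of the MLE in the BTL model under general comparison graphs. arXiv:2110.10825.
- Mihail and Winkler (1996). On the number of Eulerian orientations of a graph. *Algorithmica.*
- Negahban, Oh and Shah (2017). Rank Centrality: ranking from pairwise comparisons. *Oper. Res.*
- Roy and Mitra (1957). Unbiased minimum variance estimation in a class of discrete distributions. *Sankhyā.*
- Shah, Balakrishnan, Bradley, Parekh, Ramchandran and Wainwright (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR.*
- Wu and Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory.*
- Yang and Ma (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
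- Zhu, He, Zhang, Niu, Song and Tao (2022). Topology-aware generalization of decentralized SGD. *ICML.*

## A Proof

### A.1 Technical lemmas

**Lemma A.1 (Routes That Rarely Meet).** *There is an absolute constant $A$ with the following property. Let $d\ge3$, and take two points of $[M]^d$ that differ in exactly one coordinate. There is a random simple nearest-neighbor path between them, inside $[M]^d$, such that the number $J$ of vertices shared by two independent copies satisfies*
$$\mathbb E(1+x)^J\le1+Ax\qquad(0\le x\le1/A).$$

*Proof.* **(1) A hard-to-predict Lipschitz function.** Let $\Lambda(t)=(1-|t|)_+$, and let $U_{ji}$ be independent and uniform on $[0,1]$. For $t\ge0$, put
$$X_1(t)=\frac17\sum_{j\ge0}2^{3j/4}\sum_{i\ge1}U_{ji}\Lambda(2^{-j}t-i).$$
The inner sum linearly interpolates the values $0,U_{j1},U_{j2},\dots$ at multiples of $2^j$, so it is $2^{-j}$-Lipschitz. Since $\sum_j2^{-j/4}<7$, the function $X_1$ is $1$-Lipschitz and $0\le X_1(t)\le t$. Let $X=(X_1,X_2)$ consist of two independent copies, and let $X'$ be an independent copy of $X$.

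Call an integer $t\ge1$ *close* if $\|X(t)-X'(t)\|_\infty\le3$, and let $I$ be the number of close times. Let $\mathcal F_t$ be generated by $X'$ and by the coefficients of $X$ with $2^j(i-1)<t$. It determines $X$ on $[0,t]$.

For $s\ge2$, choose $j$ with $s/4<2^j\le s/2$, and let $i$ be an integer nearest to $(t+s)/2^j$. Then
$$\Lambda(2^{-j}(t+s)-i)\ge\tfrac12,\qquad 2^j(i-1)\ge t+s-\tfrac32\,2^j\ge t.$$
So in each coordinate of $X$, the coefficient $U_{ji}$ is independent of $\mathcal F_t$. Condition on $X'$ and on all other coefficients. The coordinates of $X(t+s)$ are then independent, with densities at most $14\cdot2^{-3j/4}$. Hence, for an absolute constant $A_0$,
$$\mathbb P(t+s\text{ is close}\mid\mathcal F_t)\le A_0s^{-3/2}.$$
This also holds for $s=1$ if $A_0\ge1$.

Put $A_1=A_0\sum_{s\ge1}s^{-3/2}$. Summing over increasing $q$-tuples of times gives $\mathbb E\binom Iq\le A_1^q$. Therefore
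$$\mathbb E(1+y)^I\le(1-A_1y)^{-1}\qquad(0\le y<1/A_1).\tag{1}$$

**(2) The path.** Choose coordinates in which the endpoints are $0$ and $(\ell,0,\dots,0)$, with $1\le\ell\le M-1$. Orient the second and third axes toward the farther wall of the box, which is at distance at least $(M-1)/2$. With $\bar t=\min\{t,\ell-t\}$, visit in order the points
$$\big(t,\lfloor X_1(\bar t)\rfloor,\lfloor X_2(\bar t)\rfloor,0,\dots,0\big),\qquad t=0,\dots,\ell.$$
Between consecutive points, take one step along the first axis, then at most one step along each of the next two. The path is simple, and it stays in the box because $X_i(\bar t)\le\ell/2$.

The path has at most three vertices with first coordinate $t$. Their second and third coordinates are within $1$ of $\lfloor X_1(\bar t)\rfloor$ and $\lfloor X_2(\bar t)\rfloor$. Two copies can therefore meet there only if $\bar t$ is zero or close, so $J\le6(I+1)$. Apply (1) with $1+y=(1+x)^6$, and take $A$ large. ∎

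For the next two lemmas, fix an integer $H\ge1$ and $\beta\in(0,1]$. Constants depend only on $H$ and $\beta$. Put
$$T=(k+1)^H,\qquad\eta=\beta/T,\qquad\alpha_i=\eta(k+1)^{i-1}\in(0,\beta]\quad(1\le i\le H).$$
For $\mathbf j\in\{0,\dots,k\}^H$ and $h\in\mathbb R^H$, define
$$g_{\mathbf j}^h(x)=\prod_{i=1}^H\Phi(\alpha_i+h_i-x)^{j_i}.$$
The $T$ numbers $\langle\mathbf j,\alpha\rangle$ are distinct multiples of $\eta$. Let $\nu_0$ be the uniform distribution on $[-\beta,\beta]$.

**Lemma A.2 (Quantitative Independence).** *If $g=\sum_{\mathbf j}\theta_{\mathbf j}g^0_{\mathbf j}$ with $\|\theta\|_2=1$, then $\int g^2\,d\nu_0\ge\exp(-T^C)$.*

*Proof.* **(1) The function is not too small at some distant point.** For $z\ge1$, Mills' inequalities give $\Phi'(z)/(2z)\le\Phi(-z)\le\Phi'(z)/z$. Write $|\mathbf j|=\sum_i j_i$. For $x\ge2$, it follows that
$$|\log g^0_{\mathbf j}(x)-\phi_{\mathbf j}(x)|\le3kH,\qquad \phi_{\mathbf j}(x)=-|\mathbf j|\Big(\frac{x^2}2+\log x\Big)+\langle\mathbf j,\alpha\rangle x.\tag{2}$$
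Relabel the multi-indices as $1,\dots,T$ by increasing $|\mathbf j|$, breaking ties by decreasing $\langle\mathbf j,\alpha\rangle$. For $i<i'$ and $x\ge kH+2$, we have
$$(\phi_i-\phi_{i'})'(x)\ge\eta.\tag{3}$$
Indeed, when the total degrees agree, this derivative is a positive multiple of $\eta$. Otherwise it is at least $x-kH\ge2$.

Set
$$\omega=\frac{6kHT+\log(2\cdot T!)}{\eta},\qquad x_i=kH+2+(T-i)\omega.$$
All $x_i$ are at most $T^C$. By (3), swapping an inverted pair of a permutation $\sigma$ increases $\sum_i\phi_i(x_{\sigma(i)})$ by at least $\eta\omega$. The identity therefore exceeds every other permutation by at least $\eta\omega$.

Consider the determinant expansion of $\mathbf G=(g_i^0(x_{i'}))_{i,i'}$. By (2), its diagonal term is at least twice the sum of the absolute values of all other terms. Thus
$$\det\mathbf G\ge\tfrac12\prod_ig_i^0(x_i)\ge\exp(-T^C).$$
The entries of $\mathbf G$ lie in $[0,1]$, so its least singular value is at least $\det\mathbf G/T^{T-1}$. Hence $|g(x_*)|\ge\exp(-T^C)$ for some $x_*\in\{x_1,\dots,x_T\}$.

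**(2) Return to the interval.** The function $\Phi$ is entire, with $|\Phi(z)|\le\frac12+|z|e^{|z|^2/2}$. Therefore
$$|g(z)|\le\sqrt T\exp\big(kH(|z|+2)^2\big)\qquad(z\in\mathbb C).$$
Write $x_*=\beta(\zeta+\zeta^{-1})/2$ with $1<\zeta\le2x_*/\beta$. Apply Hadamard's three-circles theorem to $z\mapsto g(\beta(z+z^{-1})/2)$ at radii $1,\zeta,\zeta^2$. It gives
$$|g(x_*)|^2\le\max_{[-\beta,\beta]}|g|\cdot\max_{|z|\le4x_*^2/\beta}|g(z)|.$$
The last factor is at most $\exp(T^C)$, so $\mu:=\max_{[-\beta,\beta]}|g|\ge\exp(-T^C)$.

Finally, $g$ is $\sqrt TkH$-Lipschitz on $\mathbb R$. So $|g|\ge\mu/2$ on a subinterval of $[-\beta,\beta]$ of length $\min\{\beta,\mu/(2\sqrt TkH)\}$. Integrating proves the claim. ∎

**Lemma A.3 (Exact Concealment).** *There is $\xi\ge\exp(-T^C)$ such that, whenever $\|h\|_\infty\le\xi$, some probability measure $\nu_h$ on $[-\beta,\beta]$ satisfies*
$$\int g_{\mathbf j}^h\,d\nu_h=\int g_{\mathbf j}^0\,d\nu_0\qquad\text{for all }\mathbf j.$$

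*Proof.* Let $\Gamma_h$ be the Gram matrix of the functions $g^h_{\mathbf j}$ in $L^2(\nu_0)$. By Lemma A.2, the least eigenvalue $\lambda$ of $\Gamma_0$ is at least $\exp(-T^C)$. Take $\xi=\lambda/(4TkH)$.

We have $|g^h_{\mathbf j}-g^0_{\mathbf j}|\le kH\xi$ pointwise. Hence $\|\Gamma_h-\Gamma_0\|_{\rm op}\le2TkH\xi=\lambda/2$, and $\|\Gamma_h^{-1}\|_{\rm op}\le2/\lambda$. Define
$$\rho_{\mathbf j}=\int(g^0_{\mathbf j}-g^h_{\mathbf j})\,d\nu_0,\qquad\theta=\Gamma_h^{-1}\rho,\qquad d\nu_h=\Big(1+\sum_{\mathbf j}\theta_{\mathbf j}g^h_{\mathbf j}\Big)d\nu_0.$$
The required identities hold by construction. The density is positive because
$$\Big|\sum_{\mathbf j}\theta_{\mathbf j}g^h_{\mathbf j}\Big|\le\sqrt T\|\theta\|_2\le\frac{2TkH\xi}{\lambda}=\frac12.$$
The identity for $\mathbf j=0$ shows that $\nu_h$ has total mass one. ∎

### A.2 Stability of the win counts

***Proof of Theorem 1.*** Orient $\gamma$ from $b$ to $a$, and define
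$$W_\gamma^+=\prod_{e=(u,v)\in\gamma}\frac{Y_{uv}}{k_ep_{uv}},\qquad W_\gamma^-=\prod_{e=(u,v)\in\gamma}\frac{Y_{vu}}{k_ep_{vu}}.$$
Reweighting $Y\sim\mathrm{Bin}(k,p)$ by $Y/(kp)$ gives the law of $1+\mathrm{Bin}(k-1,p)$. So $W_\gamma^+$ is the density of the law in which, on each edge of $\gamma$, one comparison is awarded to the tail and all others are played as usual. Under $W_\gamma^-$, that comparison is awarded to the head.

Each interior vertex receives one award under either law. The remaining award goes to $b$ under the first law and to $a$ under the second. Let $W^\pm=\mathbb E_\gamma W_\gamma^\pm$, and let $Q^\pm$ be the resulting laws of $S$. Then, exactly,
$$Q^-(s+\Delta)=Q^+(s)\qquad\text{for all }s.$$
By the triangle inequality,
$$\epsilon_w(a,b)\le\|\sqrt{Q^-}-\sqrt{P_w}\|_2+\|\sqrt{Q^+}-\sqrt{P_w}\|_2.\tag{4}$$
Hellinger distance cannot increase on passing from $Y$ to $S$, and $|\sqrt x-1|\le|x-1|$. Therefore
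$$\|\sqrt{Q^\pm}-\sqrt{P_w}\|_2^2\le\mathbb E_w(W^\pm-1)^2=\mathbb E_{\gamma,\gamma'}\mathbb E_w[W_\gamma^\pm W_{\gamma'}^\pm]-1.$$

The inner expectation factors over edges:

- An edge used by only one path contributes $1$.
- An edge used in opposite directions contributes $\mathbb E[Y_{uv}Y_{vu}]/(k_e^2p_{uv}p_{vu})=1-1/k_e$.
- An edge used in the same direction, with the award going to $u$, contributes $\mathbb E[Y_{uv}^2]/(k_ep_{uv})^2=1+p_{vu}/(k_ep_{uv})\le1+e^{2B}/k_e$.

Substituting into (4) proves the theorem. ∎

***Proof of Corollary 2.*** Write $\kappa=e^{2B}/k$.

**(1) Grids.** If $r<4d$, let the cells be single vertices and put $h=1$. Otherwise put $h=\lfloor r/(4d)\rfloor$, split $[m]$ into $M\ge2$ intervals with lengths between $h$ and $2h$, and let the cells be products of these intervals. In both cases each cell has at least $h^d\ge(r/(8d))^d$ vertices. Distinct vertices in equal or neighboring cells are adjacent: in the second case their distance is at most $2h(d+1)\le r$.

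Any pair of vertices can be joined by at most $d$ moves, each between cells that differ in exactly one coordinate. A pair in the same cell takes two such moves. By the triangle inequality for $\epsilon_w$, it suffices to treat one move.

Draw a path of cells from Lemma A.1, and pick an independent uniform vertex in each of its cells. Let $\gamma$ start at $b$, visit the picks in order, and end at $a$. Omit a repetition if the first pick is $b$ or the last is $a$.

Every edge shared by $\gamma$ and $\gamma'$ is incident to a vertex picked by both. Each such vertex accounts for at most two edges. Given the two cell paths, the picks agree independently in each of the $J$ common cells, with probability at most $h^{-d}$. Thus
$$\mathbb E(1+\kappa)^{|\gamma\cap\gamma'|}\le\mathbb E(1+x)^J,\qquad x=\frac{(1+\kappa)^2-1}{h^d}\le\frac{C}{kr^d}.$$
If $x\le1/A$, Theorem 1 and Lemma A.1 give $\epsilon_w^2\le4Ax$. Otherwise $\epsilon_w^2\le2\le2Ax$.

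**(2) Meshes.** Reduce to one move in the same way. Follow the cell path, using a fixed edge between neighboring cells and a shortest path inside each cell. Then $|\gamma\cap\gamma'|\le(K+1)J$.

If $(K+1)\kappa\le1$, repeat the last step of part (1) with $x=(1+\kappa)^{K+1}-1\le2(K+1)\kappa$. Otherwise use $\epsilon_w^2\le2$.

Adding comparisons leaves these routes available and cannot increase the bound of Theorem 1. ∎

### A.3 Error bounds for the BTL model

***Proof of Lemma 3.*** Under BTL,
$$P_w(s)=\frac{N(s)e^{\langle w,s\rangle}}{\prod_{e=\{u,v\}}(e^{w_u}+e^{w_v})^{k_e}}.$$
Put $U=P_w(S+\Delta)/P_w(S)$. Before clipping, the estimator equals $w_a-w_b-\log U$. Since $|w_a-w_b|\le2B$,
$$|\hat\delta_{ab}-w_a+w_b|\le\min\{4B,|\log U|\}\le\frac{4B}{1-e^{-2B}}\,|\sqrt U-1|.$$
For $U\ge1$, the last inequality follows from $\log U\le2(\sqrt U-1)$. For $U<1$, it follows because $t\mapsto1-e^{-t/2}$ is increasing and concave. Finally, $\mathbb E_w(\sqrt U-1)^2\le\epsilon_w(a,b)^2$. ∎

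The lower bounds below use two elementary facts, valid in both models. First, $F$ is Lipschitz and bounded away from $0$ and $1$ on $[-2B,2B]$. The data laws therefore satisfy
$$\mathrm{KL}(w\,\|\,w')\le C\sum_{e=\{u,v\}}k_e(w_u-w_v-w_u'+w_v')^2.\tag{5}$$

Second, suppose a target takes values differing by $\tau$ under two laws. Then any estimator's mean squared error, averaged over the two laws, is at least
$$\tfrac14\tau^2(1-\mathrm{TV}).\tag{6}$$
This follows by integrating the losses against the minimum of the two densities. By Pinsker's inequality, (6) is at least $\tau^2/8$ when $\mathrm{KL}\le1/2$.

***Proof of Theorem 4.*** **(1) Upper bounds.** Fix an item $o$ and set $\hat w_a=\hat\delta_{ao}$. Apply Lemma 3 and Corollary 2 to the pairs $(a,o)$ and $(b,o)$.

**(2) Lower bound.** Degrees are at most $(3r)^d$. Draw $w$ uniformly from $\{-\tau,\tau\}^V$, where $\tau^2=c/(kr^d)\le B^2$. For $a\ne b$, condition on every score except $w_a$. By (5), the two remaining data laws have divergence at most $1/2$ if $c$ is small. By (6), the Bayes risk for $w_a-w_b$ is at least $\tau^2/2$. Averaging over pairs gives $\mathfrak M_{\rm avg}\ge\tau^2/4$.

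**(3) Computation.** We use the reduction of Mihail and Winkler (1996). For $s\ge0$ with $\sum_vs_v=k|E|$, form a bipartite graph with one left vertex per comparison and $s_v$ right vertices per item $v$. Join each comparison to all copies of its two items. This graph has $N(s)\prod_vs_v!$ perfect matchings. If $s$ has a negative entry, then $N(s)=0$.

Whether a perfect matching exists can be decided in polynomial time. The theorem of Jerrum et al. (2004) approximates the number of perfect matchings within a factor $1\pm\eta$, with probability at least $1-\eta$, in time polynomial in the graph size and $1/\eta$.

After clipping, we therefore compute $\hat\delta_{ab}$ with mean squared error at most $C\eta$. Taking $\eta=1/(2kn)$ preserves both upper bounds, since $r^d\le n$. ∎

### A.4 The Thurstone model

***Proof of Theorem 5.*** Let $V_0,V_1$ be the two sides of $G$. Put $H=D^2$ and $\beta=\min\{1,B/2\}$, and take $\xi\ge\exp(-(k+1)^C)$ from Lemma A.3.

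Each vertex of $V_0$ shares a neighbor with at most $D(D-1)$ others. A greedy coloring therefore gives a map $\chi:V_0\to[H]$ that is injective on the neighborhood of every $v\in V_1$.

Let $\psi:V\to[-\beta,\beta]$ change by at most $\xi$ across each edge. For $v\in V_1$, define $h(v)\in\mathbb R^H$ by $h(v)_{\chi(u)}=\psi_u-\psi_v$ for $u\sim v$, with zeros at unused colors. Define a prior $\Pi_\psi$ by
$$w_u=\alpha_{\chi(u)}+\psi_u\quad(u\in V_0),\qquad w_v=x_v+\psi_v\quad(v\in V_1),$$
where the $x_v\sim\nu_{h(v)}$ are independent. All scores lie in $[-B,B]$. On each edge,
$$w_u-w_v=\alpha_{\chi(u)}+h(v)_{\chi(u)}-x_v.$$

The stars centered at $V_1$ partition the edges, and their data are independent under $\Pi_\psi$. Given $x_v$, the probability of an outcome on the star of $v$ is a polynomial in the win probabilities, of degree at most $k$ in each. It is thus a linear combination of the values $g_{\mathbf j}^{h(v)}(x_v)$, with coefficients that do not depend on $\psi$. By Lemma A.3, its average does not depend on $\psi$ either. **All the priors $\Pi_\psi$ therefore generate the same data distribution.**

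For $a,b\in V_0$, the target $w_a-w_b$ is deterministic under each prior. Its values under $\Pi_\psi$ and $\Pi_{-\psi}$ differ by $2(\psi_a-\psi_b)$. By (6),
$$\mathfrak M_{\rm pair}\ge\max_{a,b\in V_0}(\psi_a-\psi_b)^2,\qquad\mathfrak M_{\rm avg}\ge\frac1{n^2}\sum_{a,b\in V_0}(\psi_a-\psi_b)^2.$$

If the diameter is at least $\beta/\xi+2$, some $a,b\in V_0$ are at distance at least $\beta/\xi$. The choice $\psi_v=\min\{\beta,\xi\operatorname{dist}(a,v)\}$ gives $\mathfrak M_{\rm pair}\ge\beta^2$.

On the grid with $m\ge\max\{6,\beta/\xi\}$, take $\psi_v=\beta v_1/m$. At least $cn$ vertices of $V_0$ have $v_1\le m/3$, and at least $cn$ have $v_1\ge2m/3$. Hence $\mathfrak M_{\rm avg}\ge c\beta^2$. ∎

### A.5 Implications

***Proof of Proposition 6.*** **(1) Lower bound.** Choose $a,b$ with $R(a,b)=R_{\max}$. Let $\varphi$ be harmonic outside $\{a,b\}$, with $\varphi_a=1$ and $\varphi_b=0$. Then $0\le\varphi\le1$, and its Dirichlet energy is $1/R_{\max}$. Apply (5) and (6) to the scores $0$ and $\tau\varphi$, with $\tau=c\min\{1,\sqrt{R_{\max}/k}\}$.

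**(2) Upper bound.** The function $F^{-1}$ is analytic near $\mathcal I=[F(-2B),F(2B)]$. By Bernstein's theorem, its Chebyshev series converges geometrically on a complex neighborhood of $\mathcal I$. So there are $\rho\in(0,1)$ and real polynomials $q_J$ of degree at most $J$ such that $|q_J-F^{-1}|\le Ce^{-cJ}$ within distance $\rho$ of $\mathcal I$. Take $J=\lfloor\rho^2k/2\rfloor$.

Consider an edge with win probability $p$ and outcomes $Z_1,\dots,Z_k$. Estimate $q_J(p)$ without bias by replacing each power $p^j$ with the average product of $j$ distinct outcomes. Expanded around $p$, this estimator is
$$\hat q=\sum_{j=0}^J\frac{q_J^{(j)}(p)}{j!}\binom kj^{-1}\sum_{|\mathcal A|=j}\prod_{i\in\mathcal A}(Z_i-p).$$
The products are orthogonal. Cauchy's estimates and $\binom kj\ge(k/j)^j$ give
$$\operatorname{Var}\hat q\le C\sum_{j=1}^J\Big(\frac{j}{\rho^2k}\Big)^j\le\frac Ck.$$
As an estimate of the score difference, $\hat q$ has bias at most $Ce^{-ck}$.

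Fit $\hat w$ to these edge estimates by least squares. The error in $\hat w_a-\hat w_b$ is the sum of the edge errors weighted by the unit electrical flow $f$ from $a$ to $b$, and $\sum_ef_e^2=R(a,b)$. Its variance is at most $CR(a,b)/k$. By Cauchy–Schwarz, its squared bias is at most $C|E|e^{-ck}R(a,b)$. This is at most $CR(a,b)/k$ once $k\ge C\log n$. ∎
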